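# Learning Weak Nash Equilibria of General-Sum Markov Games without a Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Pérolat, Strub, Piot and Pietquin weakened the $\epsilon$-Nash equilibrium of a Markov game by averaging the gains from deviation over the states. This paper asks how many samples the weakening saves. We assume a simulator whose transition laws have density at most $C$ with respect to a sampling distribution. No features or function class are given. At fixed accuracy, a stationary weak $\epsilon$-Nash equilibrium can be learned with a number of calls per state that is polynomial in $C$ and independent of the number of states. An ordinary $\epsilon$-Nash equilibrium requires a number exponential in $C$. We also determine the degree of the polynomial. When the concentrability coefficient of Pérolat et al. is bounded and $C\ge1/\epsilon$, the cost of the weak notion in $\mathcal L_2$ is $C^{\Theta(\epsilon^{-2}\log(1/\epsilon))}$. Both lower bounds are unconditional and hold in two-player turn-based games.

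## 1 Introduction

In a general-sum Markov Game (MG), several agents with unrelated rewards steer a common state. The basic solution concept is the stationary Nash equilibrium. When the state space is very large, such a strategy cannot be tabulated and has to be inferred from few samples.

Pérolat et al. (2017) introduced the *weak* $\epsilon$-Nash equilibrium for this purpose. They bounded its error by two Bellman residuals times a concentrability coefficient, and minimized the residuals over neural networks. Their reason for weakening the definition was that an average over states is easier to control from samples than a maximum. Yet with one player and a simulator, sparse sampling already controls the maximum, at a cost that depends neither on the number of states nor on concentrability (Kearns et al., 2002). Does the weakening matter with several players? And must the learner be handed a function class?

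Earlier work does not settle these questions. Kearns et al. (2000) extend sparse sampling to finite-horizon games, but their strategies depend on time and on a common random signal. Discounted value iteration may cycle (Zinkevich et al., 2006), and computing stationary equilibria is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Sample bounds for general-sum games either grow with the number of states (Song et al., 2022; Li et al., 2022) or assume a suitable function class (Zhang et al., 2023). When transitions have densities, stationary $\epsilon$-equilibria exist and can be reached through finite models (Nowak, 1985; Saldi et al., 2024), but those models are built from the kernel itself. To our knowledge, no published bound for stationary general-sum equilibria avoids both the number of states and a function class.

Our main contribution is such a bound, together with lower bounds showing that it needs the weak notion and that its exponent is optimal. Let $C$ bound the transition densities, and let $C_\infty$ be the coefficient of Pérolat et al. With the discount factor and the numbers of players and actions fixed, the costs are as follows.

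| Target | Simulator calls | Theorem |
|---|---|---|
| Weak $\epsilon$-Nash, any $\mathcal L_p$ with $p<\infty$ | $C^{\mathrm{poly}(1/\epsilon)}$ | 2 |
| Weak $\epsilon$-Nash, $p\in[1,2]$, $C_\infty\le2$, $C\ge1/\epsilon$ | $C^{\Theta(\epsilon^{-2}\log(1/\epsilon))}$ | 2, 4 |
| $\epsilon$-Nash, even with $C_\infty\le2$ | $\exp(\Omega(C/\epsilon))$ | 3 |

Several ingredients are borrowed. Our planner grows features from its own Bellman backups, as in Parr et al. (2007). Like Xie and Jiang (2021), it groups states by their values under a bounded-density assumption. Its analysis is an entropy-increment argument (Tao, 2006), akin to multicalibration (Hébert-Johnson et al., 2018). The lower bounds use the path construction of Hirsch et al. (1989), quadratic imitation payoffs as in Babichenko (2016), and the decay of information on trees (Evans et al., 2000).

Sections 2 and 3 give the definitions. Section 4 states the upper bounds, Section 5 describes the planner, and Section 6 states the lower bounds. The proofs are in the appendices.

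## 2 Background

An MG has $N$ players, a finite state space $S$, at most $A\ge2$ joint actions per state, a kernel $P(s'|s,a)$ and a discount factor $\gamma\in(0,1)$. The rewards $r^i(s,a)$ lie in $[0,1-\gamma]$, so values lie in $[0,1]$. The game is *turn-based* if in each state only one player, its owner, has a choice. A stationary strategy $\pi=(\pi^i,\pi^{-i})$ assigns to each state one mixed action per player. It induces a kernel $\mathcal P_\pi$ on $S$.

**Values and Bellman operators.** For $v^i:S\to\mathbb R$, put $Q^i(s,a)=r^i(s,a)+\gamma\sum_{s'}P(s'|s,a)v^i(s')$, extended multilinearly to mixed actions. Define
$$\mathcal T^i_\pi v^i(s)=Q^i(s,\pi(s)),\qquad \mathcal T^{*i}_{\pi^{-i}}v^i(s)=\max_{a^i}Q^i(s,a^i,\pi^{-i}(s)).$$
Their fixed points are the value $v^i_\pi$ and the best-response value $v^{*i}_{\pi^{-i}}$.

**Concentrability.** Let $\nu$ be a distribution on $S$ and let $C\ge2$. The game is *$C$-covered* if $P(s'|s,a)\le C\nu(s')$ for all $s,a,s'$. This is the assumption of Munos (2003) and Xie and Jiang (2021). It places no limit on $|S|$. The coefficient of Pérolat et al. is
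$$C_\infty(\mu,\nu)=\sup_\pi\max_s\frac{\big[(1-\gamma)\mu^\top(\mathcal I-\gamma\mathcal P_\pi)^{-1}\big](s)}{\nu(s)}.$$

## 3 $\epsilon$-Nash and Weak $\epsilon$-Nash Equilibrium

Write $\mathrm{gap}^i=v^{*i}_{\pi^{-i}}-v^i_\pi\ge0$.

**Definition 1.** The strategy $\pi$ is an *$\epsilon$-Nash equilibrium* if $\mathrm{gap}^i(s)\le\epsilon$ for all $i$ and $s$. It is a *weak $\epsilon$-Nash equilibrium* if
$$\mathrm{Gap}_{\mu,p}(\pi):=\Big(\frac1N\sum_{i,s}\mu(s)\,\mathrm{gap}^i(s)^p\Big)^{1/p}\le\epsilon .$$

Let $e^i=(\mathcal T^{*i}_{\pi^{-i}}v^i-v^i)^2+(\mathcal T^i_\pi v^i-v^i)^2$ be the sum of the two squared residuals. With $p=2$, Theorem 1 of Pérolat et al. (2017) states that for all $\pi$ and $v$,
$$\mathrm{Gap}_{\mu,2}(\pi)^2\le\frac{2C_\infty(\mu,\nu)}{(1-\gamma)^2}\cdot\frac1N\sum_{i,s}\nu(s)e^i(s).\tag{1}$$

A *call* either draws a state from $\nu$, or submits $(s,a)$ and receives the rewards and a fresh successor. Action sets are public.

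**Definition 2.** A *planner* has a training phase, run once, and an acting phase, which maps a state $s$ to one mixed action per player. Its *cost* is a bound, valid for every $|S|$, on the number of calls in training plus one acting phase. Its strategy $\pi$ is obtained by running the acting phase once at each state, independently given the training.

Thus $\pi$ is a random stationary strategy, and $\pi(s)$ can be computed at the first visit to $s$ and stored. In a turn-based game one may instead rerun the acting phase at every visit, as sparse sampling does. Our lower bounds hold under both conventions.

## 4 Bellman Residual Minimization without a Function Class

**Theorem 1.** *For every $\eta\in(0,1/2]$ there is a planner of cost*
$$C^{\,O(A\eta^{-2}(N+\log(A/\eta)))}$$
*whose acting phase also returns $v(s)\in[0,1]^N$, such that in every $C$-covered game $\mathbb E\,e^i(s)\le100\eta^2$ for all $i$ and $s$.*

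*Proof.* See Appendix A.

Each state has a small residual in expectation. Some states may still have a large one, and the weak notion tolerates this.

**Theorem 2.** *Fix $N$, $A$ and $\gamma$, let $\epsilon\le1/2$, and consider $C$-covered games.*

1. *If $C_\infty(\mu,\nu)$ is at most a given constant, a planner of cost $C^{O(\epsilon^{-2}\log(1/\epsilon))}$ achieves $\mathbb E\,\mathrm{Gap}_{\mu,2}\le\epsilon$.*
2. *For fixed $p\in[1,\infty)$, and with no assumption on $C_\infty$, a planner of cost $C^{\mathrm{poly}(1/\epsilon)}$ achieves $\mathbb E\,\mathrm{Gap}_{\mu,p}\le\epsilon$ for every $\mu$.*

*Proof.* See Appendix B.

## 5 The Planner

The planner attaches random labels to states and solves the game as if values depended only on labels. It then appends to the label one random bit per player, whose mean is the value just found. If the solution was inaccurate at $(s,a)$, these bits help to distinguish $P(\cdot|s,a)$ from $\nu$. The divergence between these two laws is at most $\log C$, so this can happen only rarely.

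Set
$$D=\lceil A\eta^{-2}\log C\rceil,\quad K=2^{ND},\quad m=\lceil A\eta^{-2}\rceil,\quad n_0=\lceil AC\eta^{-2}\rceil .$$
Let $n\ge AK\eta^{-2}$ be a sufficiently large polynomial in $K,C,N,A,1/\eta$. Training begins with $n_0$ draws from $\nu$, which form a set $H$. This set catches the states of large mass.

Round $t=0,\dots,D-1$ starts from a randomized procedure $Z_t$ mapping states to labels in $\{0,1\}^{Nt}$. The label $Z_0$ is empty. Every use of $Z_t$ has fresh randomness.

**Probes.** A probe of size $m$ at $s$ draws $m$ successors for each joint action $a$. It applies $Z_t$ to them and records the empirical law $\hat P(\cdot|a)$ of the labels. For a table $w:\{0,1\}^{Nt}\to[0,1]^N$, it defines the one-shot game
$$\hat Q^i_w(a)=r^i(s,a)+\gamma\sum_z\hat P(z|a)w^i(z)\in[0,1].$$

**Rule $t$.** Let $\mathrm{Sel}$ select the lexicographically first Nash equilibrium of a one-shot game. Let $\xi$ have independent entries, uniform on $[-\eta,\eta]$. The rule depends on a table $w_t$ and on stored pairs $(\pi_s,u_s)_{s\in H}$.

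- At $s\in H$, it returns $(\pi_s,u_s)$.
- At $s\notin H$, it takes a fresh probe of size $m$. It returns $\pi=\mathrm{Sel}(\hat Q_{w_t}+\xi)$ and $u=\hat Q_{w_t}(\pi)$.

Put $\mathrm{val}(Q)=\mathbb E_\xi\,Q(\mathrm{Sel}(Q+\xi))$. The laws of $Q+\xi$ and $Q'+\xi$ are within total variation $NA\|Q-Q'\|_\infty/(2\eta)$. Hence $\mathrm{val}$ is $(1+NA/\eta)$-Lipschitz on games with payoffs in $[0,1]$.

**Fitting.** Take a probe of size $n$ at each $s\in H$, giving games $\hat Q_{s,w}$. Draw $s_1,\dots,s_n$ from $\nu$. At each $s_j$ take a label $z_j=Z_t(s_j)$ and an independent probe of size $m$, giving games $\hat Q_{j,w}$. Put $u_s=\hat Q_{s,w}(\pi_s)$. Put $U_j=u_{s_j}$ if $s_j\in H$, and $U_j=\mathrm{val}(\hat Q_{j,w})$ otherwise. Choose $w=w_t$ and $(\pi_s)$ so that each $\pi_s$ is an equilibrium of $\hat Q_{s,w}$ and
$$\sum_j\mathbf 1[z_j=z]\,(U_j-w(z))=0\quad\text{for every }z.\tag{2}$$

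Such a choice exists by Brouwer's theorem. Apply it to the continuous map that replaces $w(z)$ by the average of the $U_j$ with label $z$, if there are any, and applies the improvement map of Nash (1951) to each $\pi_s$.

**Refinement and output.** Define $Z_{t+1}(s)=(Z_t(s),B^1,\dots,B^N)$. Here $B^i$ is a Bernoulli variable of mean $u^i$, and $u$ comes from an independent run of rule $t$ at $s$. Training ends by drawing $\tau$ uniformly from $\{0,\dots,D-1\}$. The acting phase is rule $\tau$, and its output is $(\pi(s),v(s))$.

All calls fit into sample trees of a predetermined shape, rooted at draws from $\nu$ or at the input state. The training data can therefore be collected as one batch of trees before any computation.

## 6 Lower Bounds

The first bound shows that Theorem 2 fails for the ordinary notion.

**Theorem 3.** *Let $C\ge6$ and $\epsilon\le\gamma(1-\gamma)/16$. Consider $C$-covered two-player turn-based games with two actions, uniform $\nu$ and $C_\infty(\nu,\nu)\le2$. If a planner of cost $q$ yields an $\epsilon$-Nash equilibrium with probability at least $3/4$ in each of them, then*
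$$q+1\ge\tfrac1{18}\,(3/2)^{\gamma(1-\gamma)C/(48\epsilon)}.$$

*Proof.* See Appendix C.

The hard game is a long chain in which each level must decode the level below. The weak notion allows a planner to cut this chain at a small fraction of its levels. A lower bound for that notion needs a dependency that cannot be cut cheaply.

**Theorem 4.** *There is an absolute constant $A_0$ such that for each $\gamma\in(0,1)$ there are $c_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $C\ge1/\epsilon$. Consider $C$-covered two-player turn-based games with at most $A_0$ actions, uniform $\nu$ and $C_\infty(\nu,\nu)\le2$. Every planner that achieves $\mathbb E\,\mathrm{Gap}_{\nu,1}\le\epsilon$ in each of them has cost at least*
$$C^{\,c_0\epsilon^{-2}\log(1/\epsilon)}.$$

*Proof.* See Appendix D.

In this game every state carries hidden variables $x_0,\dots,x_k$, with $k\asymp\epsilon^{-2}\log C$. Learning $x_j$ takes $\epsilon^{-\Omega(j)}$ calls. The correlations between the actions and these variables form a vector in $\mathbb R^{k+1}$, which must be an approximate fixed point of a path-following map. Such points exist only at the end of the path. The actions must therefore depend on the least accessible variables.

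**Discussion.** Since $\mathrm{Gap}_{\nu,p}$ is nondecreasing in $p$, Theorems 2 and 4 match for all $p\in[1,2]$ and all fixed $A\ge A_0$. Letting $C\to\infty$ in Theorem 4 also shows that bounding $C_\infty$ alone gives no finite cost.

## 7 Conclusion

Bounded transition densities suffice to learn stationary weak equilibria without a function class. The weakening is essential, since it lowers the cost from exponential to polynomial in $C$, and we have identified the degree up to a constant factor.

These results count samples only. The fitting step solves a fixed-point problem, and we make no claim about its running time. The optimal exponent for $p>2$ or for small $C$ remains open, as does the exact cost of the ordinary notion.

## A Proof of Theorem 1

**Cost.** If $Z_t$ uses at most $q_t$ calls, then $1+q_{t+1}\le(1+Am)(1+q_t)$. So $1+q_t\le(1+Am)^t$. Each round uses polynomially many labels and probes, in the parameters $K,C,N,A,1/\eta$. The logarithm of the cost is therefore $O(D(N+\log(A/\eta)))$, as claimed.

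**Decomposition.** Fix $i$ and $s$, and drop the superscript $i$. Given the training, define:

- $\bar u_t(s')$, the mean value returned by rule $t$ at $s'$;
- $p_{t,a}$ and $\nu_t$, the laws of $Z_t(s')$ for $s'\sim P(\cdot|s,a)$ and for $s'\sim\nu$;
- $\tilde w_t(z)=\mathbb E[\bar u_t(s')\mid Z_t(s')=z]$ for $s'\sim\nu$.

Coverage gives $p_{t,a}\le C\nu_t$. Write $P_a=P(\cdot|s,a)$, and denote expectations by juxtaposition. Let $\hat P_a$ and $\hat Q$ be the probe and the game behind the output at $s$. Then $\hat Q(a)-r(s,a)-\gamma P_av$ equals $\gamma$ times
$$(\hat P_a-p_{\tau,a})w_\tau+p_{\tau,a}(w_\tau-\tilde w_\tau)+(p_{\tau,a}\tilde w_\tau-P_a\bar u_\tau)+P_a(\bar u_\tau-v).$$
We bound $\mathbb E\max_a(\cdot)^2$ for each of the four terms.

**First term.** If $s\notin H$, the probe is fresh and the bound is $A/m\le\eta^2$. If $s\in H$, the term is at most $\|\hat P_a-p_{\tau,a}\|_1$, whose mean square is at most $K/n$. The bound is then $AK/n\le\eta^2$.

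**Second term.** Condition on $H$ and on the rounds before $t$. Regard $w$ and $(u_s)_{s\in H}$ as free parameters in a cube of dimension at most $N(K+n_0)$. The summands of (2) are i.i.d., lie in $[-1,1]$, and are $(2+NA/\eta)$-Lipschitz in these parameters.

Apply Hoeffding's inequality on a net of the cube. For polynomial $n$, with probability at least $1-\eta^2$, all their averages are within $\eta/(CK)$ of their means, uniformly in the parameters and in $z$. The label and the probe of $s_j$ are independent given $s_j$. Hence the mean at the fitted parameters is $\nu_t(z)(\tilde w_t(z)-w_t(z))$. On this event, (2) gives
$$|p_{t,a}(w_t-\tilde w_t)|\le C\sum_z\nu_t(z)|w_t(z)-\tilde w_t(z)|\le\eta$$
for all $a$. The term is always at most $1$, so the bound is $2\eta^2$.

**Third term.** Given the training, let $I_t=\mathrm{KL}(p_{t,a}\|\nu_t)\in[0,\log C]$. Under $\nu_{t+1}$, the new bit $B^i$ has conditional mean $\tilde w_t(z)$ given the old label $z$. Under $p_{t+1,a}$, its unconditional mean is $P_a\bar u_t$. The chain rule and the inequalities of Pinsker and Jensen give
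$$I_{t+1}-I_t\ge2\sum_zp_{t,a}(z)\big(p_{t+1,a}(B^i=1\mid z)-\tilde w_t(z)\big)^2\ge2(P_a\bar u_t-p_{t,a}\tilde w_t)^2 .$$
Average over $t$ and sum over $a$. The bound is $A\log C/(2D)\le\eta^2$.

**Fourth term.** Given the training, the $v(s')$ are independent with means $\bar u_\tau(s')$, and they are deterministic on $H$. The variance of the term is thus at most $\sum_{s'\notin H}P_a(s')^2$. Its expectation over $H$ is at most
$$C\sum_{s'}P_a(s')\,\nu(s')(1-\nu(s'))^{n_0}\le C/n_0 .$$
The bound is $AC/n_0\le\eta^2$.

**Conclusion.** Let $\Delta=\max_a|\hat Q(a)-r(s,a)-\gamma P_av|$. The four bounds give $\mathbb E\Delta^2\le20\eta^2$. We have $v(s)=\hat Q(\pi(s))$, and $\pi(s)$ is a $2\eta$-equilibrium of $\hat Q$. The two residuals at $s$ are therefore at most $\Delta$ and $\Delta+2\eta$ in absolute value. Hence $\mathbb E\,e^i(s)\le3\,\mathbb E\Delta^2+8\eta^2\le100\eta^2$. ∎

## B Proof of Theorem 2

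For part 1, let $\bar C$ be the given bound on $C_\infty$. Use (1) and Theorem 1 with $\eta=(1-\gamma)\epsilon/(15\sqrt{\bar C})$.

For part 2, let $\pi'$ be $\pi$ with $\pi^i$ replaced by a best response. Pérolat et al. (2017, Appendix B) show that
$$\mathrm{gap}^i\le(\mathcal I-\gamma\mathcal P_{\pi'})^{-1}|\mathcal T^{*i}_{\pi^{-i}}v^i-v^i|+(\mathcal I-\gamma\mathcal P_\pi)^{-1}|\mathcal T^i_\pi v^i-v^i| .$$
Both kernels are entrywise at most $AU$, where $U(s'|s)=A^{-1}\sum_aP(s'|s,a)$ is a fixed substochastic matrix. Both residuals are at most $1$. Apply Jensen's inequality and cut the geometric series at time $h$. This gives
$$\mathbb E\,\mathrm{gap}^i(s)^2\le\frac{2}{(1-\gamma)^2}\big(2\gamma^h+100A^h\eta^2\big).$$
With $h=O(\log(1/\epsilon))$ and $1/\eta=\mathrm{poly}(1/\epsilon)$, this is at most $\epsilon^{\max(p,2)}$. Since $\mathrm{gap}^i\le1$, the claim follows. ∎

## C Proof of Theorem 3

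We begin with a lemma used in both lower bounds.

In a *typed game*, each state has a public class and a hidden type, and $\nu$ is uniform. Rewards depend on the class, the action and a *visible part* of the type. The law of the next class and type depends only on the current class, type and action. The successor is uniform among the states of that class and type, which we call copies.

Within each class, we assign the types to state names by a uniformly random permutation. The symbol $o(1)$ refers to multiplying all numbers of copies by a large integer.

**Lemma 1.** *Let $\psi\ge0$ be defined on pairs of types within a class, with $\psi(x,x)=0$ and $\psi\ge1$ when the visible parts differ. Suppose that for all $x,\tilde x$ and each action, the successors can be coupled to have the same class $l'$ and to satisfy*
$$\mathbb E[\psi(x',\tilde x')\mid l',x']\le\psi(x,\tilde x).$$
*Then the runs of a planner of cost $q$ on random copies of $x$ and of $\tilde x$ can be coupled so that the outputs differ with probability at most $(q+1)\psi(x,\tilde x)+o(1)$.*

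*Proof.* Up to total variation $o(1)$, each successor is a new state with an uninformative name. Likewise, each other new state has an independent type drawn from the law of its class.

Run the planner on $x$ in this idealized model, and attach a shadow type to each state. The input has shadow $\tilde x$. States that do not descend from the input are their own shadows. The shadow of any other successor is drawn from the coupling, conditionally on its true class and type, using independent randomness.

Given the entire true run, $\psi$ is a supermartingale along each branch. So the probability that some visible part differs is at most $(q+1)\psi(x,\tilde x)$. Given only the past, each shadow successor has the correct law. Until a visible part differs, the shadows therefore form a valid run on $\tilde x$ with the same transcript. ∎

**The game.** Put $\theta=16\epsilon/(\gamma(1-\gamma))\le1$ and $T=\lfloor C/(3\theta)\rfloor-1$. The classes are an absorbing sink with zero rewards and mass $1/2$, and levels $0,\dots,T$ of equal mass. The players own alternate levels. In each level the type is a uniform sign $x$, visible only at level $0$.

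At level $j\ge1$ the owner chooses $a=\pm1$ and receives $0$. The other player receives $(1-\gamma)(1+a)/2$. With probability $1-\theta$, play moves to the sink. Otherwise it moves to level $j-1$, with type $ax$ with probability $3/4$ and type $-ax$ with probability $1/4$. Level $0$ pays the same rewards with $x$ in place of $a$, and moves to the sink.

Transition densities are at most $\max(2,3\theta(T+1))\le C$. Starting from $\nu$, the density of the current state stays at most $3/2$ on the levels and at most $2$ on the sink. So $C_\infty(\nu,\nu)\le2$.

**Equilibria.** Let $m_j$ be the mean of $ax$ on level $j$ under $\pi$, with $m_0=1$. At each level the owner's prospects depend only on $ax$, so the owner's best-response value is constant on that level. Hence the best-response value of action $a$ at level $j$ is a constant plus
$$\gamma\theta(1-\gamma)m_{j-1}\,ax/4=4\epsilon\,m_{j-1}\,ax .$$
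If $m_{j-1}\ge1/2$, the owner's mean gap on level $j$ is at least $2\epsilon(1-m_j)$. By induction, every $\epsilon$-Nash equilibrium has $m_T\ge1/2$. The planner therefore achieves $\mathbb E\,m_T\ge3/8-1/4=1/8$.

**Indistinguishability.** Take $\psi=(2/3)^j\mathbf 1[x\ne\tilde x]$ on level $j$. Under the maximal coupling, a disagreement survives with probability at most $2/3$ given $x'$, so Lemma 1 applies. Let $x$ and $\tilde x$ be independent uniform signs at level $T$. The action output on $\tilde x$ is uncorrelated with $x$. Thus
$$1/8\le\mathbb E\,m_T\le(q+1)(2/3)^T+o(1).$$
The theorem follows from $T\ge C/(3\theta)-2$. ∎

## D Proof of Theorem 4

### D.1 A map without approximate fixed points

Such maps on Hilbert space are classical (Lin and Sternfeld, 1985). We need a local one, which we adapt from Hirsch et al. (1989).

Work in $\ell^2$, with basis $e_0,e_1,\dots$, and let $\kappa=1/100$. Define a path by $\zeta(t)_j=(1-|t-j|)_+$ for $t\ge0$. It satisfies
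$$\tfrac12\min(|t-t'|,1)\le\|\zeta(t)-\zeta(t')\|\le\sqrt2\,|t-t'|.$$
Let $d(c)$ be the distance from $c$ to the path. If $d(c)<4\kappa$, let $t(c)$ be the average of $t$ with weight $(4\kappa-\|c-\zeta(t)\|)_+\,dt$. All $t$ of positive weight are within $16\kappa$ of each other. Hence $\|c-\zeta(t(c))\|\le27\kappa$.

Let $\mathrm{step}(d)$ equal $1$ for $d\le\kappa$ and $-1$ for $d\ge2\kappa$. Let $\lambda(d)$ equal $1$ for $d\le2\kappa$ and $0$ for $d\ge3\kappa$. Interpolate both linearly. With $d=d(c)$, put
$$G(c)=\lambda(d)\,\zeta\big((t(c)+\mathrm{step}(d))_+\big),\qquad F(c)=G(c)+\Big(1-\sum_jG(c)_j\Big)e_0,$$
where $G(c)=0$ if $d\ge3\kappa$.

**Lemma 2.** *For every $c$, $\|F(c)-c\|>\kappa$.*

*Proof.* Suppose otherwise. If $F(c)$ lies on the path, then $d\le\kappa$. So $F(c)=\zeta(t(c)+1)$, which is at distance at least $1/2-27\kappa>\kappa$ from $c$.

If $F(c)$ is off the path, then $2\kappa<d<3\kappa$ and $t(c)>1$. Write $t(c)=j+b$, with $j\ge1$ an integer and $0\le b<1$. Coordinates $j$ and $j+1$ equal $(\lambda b,0)$ for $F(c)$, and $(1-b,b)$ for $\zeta(t(c))$. Thus
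$$\|F(c)-c\|\ge\max(b,1-2b)-27\kappa\ge1/3-27\kappa>\kappa .$$
Both cases are contradictory. ∎

**Locality.** The coordinate $G(c)_j$ is nonzero only if $d<3\kappa$ and $|t(c)-j|<2$. It is unchanged if $d$ and $t(c)$ are computed from $t\in[(j-3)_+,j+3]$ only. Indeed, if either version is nonzero, every $t$ of positive weight lies in that interval. On the interval, $\|c-\zeta(t)\|$ depends only on $\|c\|^2$ and on $c_{j-3},\dots,c_{j+3}$.

Let $z_j\in\mathbb R^{14}$ list coordinates $j-3,\dots,j+3$ of $c$ and of $e_0$, with zeros at negative indices. For $\|c\|\le2$ we obtain
$$G(c)_j=g(z_j,\|c\|^2),\tag{3}$$
where $g$ is a single continuous function on a compact set. Each $\zeta(t)$ has a coordinate of at least $1/2$. So $g=0$ whenever the seven listed coordinates of $c$ are below $1/4$.

### D.2 A circuit of constant size

Let $k\ge10$. A *type* is a vector $x=(x_*,x_0,\dots,x_k)$ of independent variables, each equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. Their first three moments are $0$, $1$ and $1/\sqrt2$. We call this the base law, and norms are taken in its $L^2$ space.

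Identify a vector $u\in\mathbb R^{k+1}$ with the function $\sum_ju_jx_j$, and a scalar with a constant function. For $|b|\le3$, put
$$M_bf=\sum_{j:\ 0\le j,\,j+b\le k}\mathbb E[fx_j]\,x_{j+b}.$$
The operators $M_b$ and $\mathbb E$ are contractions, and $M_b$ shifts vectors. For vectors $u,u'$, the inner product is $\mathbb E[uu']$ and the coordinatewise product is $\sqrt2\,M_0(uu')$.

**Lemma 3.** *The following objects exist and do not depend on $k$:*

- *constants $L,\delta>0$ and two disjoint sets $\mathcal J_1,\mathcal J_2$ of $J$ registers each;*
- *for each register $l$, an operator $M^l\in\{\mathbb E,M_{-3},\dots,M_3\}$;*
- *for each $l$, a bounded Lipschitz function $f_l$ of $x_0$ and of the registers in the other set, which it first clips to $[-L,L]$;*
- *a register $o$ with $M^o=M_0$.*

*They have this property. If each $R_l$ is in the range of $M^l$ and $\|R_l-M^lf_l(R,x_0)\|\le\delta$, then $c=R_o$ satisfies $c_{k-2}+c_{k-1}+c_k\ge1/5$.*

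*Proof.* Extend $c\in\mathbb R^{k+1}$ by zeros. Define $F^k$ as $F$, but discard the coordinates of $G$ beyond $k$. The entries of $F^k(c)$ are nonnegative and sum to $1$.

The function $g(z,y)/|z|^2$ is continuous, since $g$ vanishes near $z=0$. Approximate it uniformly within $\kappa/280$ by a polynomial $\tilde g$. Replacing $g$ by $|z|^2\tilde g$ in (3) turns $F^k$ into a map $\tilde F$. For $\|c\|\le2$ we have $\sum_j|z_j|^2\le35$, so $\|\tilde F(c)-F^k(c)\|\le\kappa/4$.

Every monomial of $|z|^2\tilde g$ has degree at least two in $z$, so its sum over $j$ is an inner product. Hence a finite program, independent of $k$, computes $\tilde F(c)$ from $c$ and $e_0=x_0$. Its gates are shifts, affine combinations, products and inner products. Each gate applies $\mathbb E$ or some $M_b$ to a polynomial of degree at most two in its arguments.

Let the first gate compute $y=\|c\|^2$. Add a last gate computing $\chi(y)\tilde F(c)$, where $\chi$ is $1$ up to $2$, is $0$ from $3$ on, and is linear in between. These gates form $\mathcal J_1$. Follow each gate by a gate that copies it, and let the gates of $\mathcal J_1$ read only copies. The copies form $\mathcal J_2$. The last copy is $o$, and it also serves as the input $c$. Finally, clip all arguments to $[-L,L]$.

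By Hoeffding's inequality, every scalar or vector $u$ satisfies $\|u\|_{L^8}=O(\|u\|)$, uniformly in $k$. On arguments of bounded norm, each unclipped gate is therefore Lipschitz, and the effect of clipping tends to zero as $L\to\infty$. Both statements are uniform in $k$. For large $L$ and small $\delta$, induction along the program shows that $\|c\|\le2$ implies
$$\|c-\chi(\|c\|^2)\tilde F(c)\|\le\kappa/4 .$$

The case $\|c\|>2$ is impossible. For large $L$, the clipped second moment of $c$ is at least that of $2c/\|c\|$, hence at least $3.5$. The copy of $y$ is then at least $3$. So $\chi=0$ and $\|c\|\le2\delta$, a contradiction.

Since $\|F^k(c)\|\le1$, we get $\|c\|\le1+\kappa$. Hence $\chi(\|c\|^2)=1$ and $\|c-F^k(c)\|\le\kappa/2$. If $c_{k-2},c_{k-1},c_k$ were all below $1/4$, then $G(c)$ would vanish beyond $k$. This would give $F^k(c)=F(c)$, contradicting Lemma 2. So one of the three coordinates is at least $1/4$, and the other two are at least $-\kappa/2$. ∎

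### D.3 The game

From now on, constants in $O(\cdot)$ depend only on $\gamma$. Let $\theta\ge1/C$ be sufficiently small in terms of $\gamma$, and set
$$k+1=\Big\lfloor\frac{\log C}{18\theta^2}\Big\rfloor,\qquad\alpha=\frac{1-\gamma}8,\qquad B=\frac{\gamma\alpha}{2JL}.$$
We build a typed game whose classes are the registers. The classes have equal mass, and within each the types follow the base law. The visible part is $(x_*,x_0)$. Player $i$ owns the classes in $\mathcal J_i$.

**Actions and rewards.** Let $\Gamma$ be a grid of $[-L,L]$ that contains the endpoints. Its mesh $\iota$ is a small absolute constant. An action $a\in\Gamma^J$ has one entry for each register of the other player, so $A_0=|\Gamma|^J$.

Put $\omega_l=x_*$ if $M^l=\mathbb E$, and $\omega_l=1$ otherwise. In class $l$, the owner receives $-B\theta|a|^2$ and the other player receives $\omega_lf_l(a,x_0)$. A fixed affine rescaling puts these rewards in $[0,1-\gamma]$. It multiplies all gaps by a constant, so we work with the unscaled rewards.

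**Transitions.** Choose $l'$ uniformly among the other player's classes, and then a sign $\sigma$ of mean $\alpha a_{l'}/L$.

- If $M^{l'}=\mathbb E$, the new type $x'$ has density $1+\sigma\theta x'_*$ with respect to the base law.
- If $M^{l'}=M_b$, draw $x'_*$ from the base law, and then draw $x'_0,\dots,x'_k$ in order. Give $x'_j$ the density $1+\sigma\theta x_{j+b}x'_j$, with $x_{j+b}=0$ for indices outside $\{0,\dots,k\}$. Once the running product of these densities exceeds $C/4$, use the base law for the remaining coordinates.

Denote the resulting kernel on types by $\mathcal K^\sigma_{l'}$.

**Lemma 4.** *The game is $C$-covered and $C_\infty(\nu,\nu)\le2$. For $|f|\le1$,*
$$\|\mathcal K_l^\sigma f-\mathbb Ef-\sigma\theta M^l(\omega_lf)\|=O(\theta^2).\tag{4}$$

*Proof.* The density of $\mathcal K^\sigma_l$ is at most $(1+2\theta)C/4\le C/2$. The choice of class contributes a factor $2$, which proves coverage.

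Suppose $M^l=M_b$. For fixed $x'$, the stopped product is a martingale in the coordinates of $x$, so $\mathcal K_l^\sigma$ preserves the base law. The other kernels have density at most $1+2\theta$. Each sign has probability at most $(1+\alpha)/2$. Under any strategy, one step thus multiplies the maximal density with respect to $\nu$ by at most
$$(1+\alpha)(1+2\theta)\le1+(1-\gamma)/2 .$$
Summing the discounted series gives $C_\infty(\nu,\nu)\le2$.

If $M^l=\mathbb E$, the left side of (4) is zero. If $M^l=M_b$, first ignore the stopping. The products $\prod_{j\in I}x'_j$ form an orthonormal basis. The kernel sends each of them to zero or to $(\sigma\theta)^{|I|}\prod_{j\in I}x_{j+b}$, and the nonzero images are orthogonal. The terms with $|I|\ge2$ therefore have total norm at most $\theta^2$.

It remains to bound the probability of stopping. Each factor of the product has fourth moment at most $1+18\theta^2$ under the base law. Under the unstopped kernel, the cube of the running product is a submartingale with final mean at most $e^{18\theta^2(k+1)}\le C$. By Doob's inequality, stopping has probability at most $64/C^2\le64\theta^2$. ∎

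For a strategy $\pi$, let $\bar f_l(x)$ be the mean of $\omega_lf_l(a,x_0)$ over the copies of $(l,x)$ and over $a\sim\pi$. Put
$$X(\pi)=\sum_{j=k-2}^k\mathbb E[x_j\bar f_o].$$

**Lemma 5.** *There is $c_1>0$, depending only on $\gamma$, such that $\mathrm{Gap}_{\nu,1}(\pi)\le c_1\theta$ implies $X(\pi)\ge1/5$.*

*Proof.* Put $R_l=M^l(\omega_l\bar f_l)$. Fix a player $i$, and let $v_l(x)$ be the mean of $v^{*i}_{\pi^{-i}}$ over the copies of $(l,x)$.

Let $l$ belong to the opponent. The next class is uniform whatever the action, and by (4) each $\mathcal K^\sigma_{l'}v_{l'}$ is within $O(\theta)$ of $\mathbb Ev_{l'}$ in norm. So $v_l$ equals $\bar f_l$ plus a constant plus a function of norm $O(\theta)$. The map $f\mapsto M^l(\omega_lf)$ sends constants to zero. Hence $\|M^l(\omega_lv_l)-R_l\|=O(\theta)$.

Now apply (4) at a state of player $i$ with type $x$. Write $R(x)$ for the vector of the opponent's registers evaluated at $x$. The best-response value of action $a$ is
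$$\text{const}-B\theta|a|^2+2B\theta\langle a,R(x)\rangle+\mathrm{err}(x,a),\qquad\big\|\max_a|\mathrm{err}(\cdot,a)|\big\|=O(\theta^2).$$
The gap at this state is at least the maximum of this expression over $a$ minus its mean under $\pi$.

Let $[R]$ be $R$ clipped to the cube $[-L,L]^J$. Every action satisfies $|a-R|^2\ge|a-[R]|^2+|[R]-R|^2$. Some action satisfies $|a-R|^2\le J\iota^2+|[R]-R|^2$. Averaging over any one class gives
$$\mathbb E\,|a-[R(x)]|^2\le J\iota^2+O(\theta)+O(\mathrm{Gap}_{\nu,1}(\pi)/\theta).$$

Since $f_l$ is Lipschitz and clips its arguments, $\|\bar f_l-\omega_lf_l(R,x_0)\|$ is at most an absolute constant times the square root of this bound. Moreover $M^l(\omega_l^2f_l(R,x_0))=M^lf_l(R,x_0)$, because $x_*$ is independent of $(R,x_0)$ and $\mathbb Ex_*^2=1$. For small $\iota$, $\theta$ and $c_1$, the hypothesis of Lemma 3 therefore holds, and its conclusion is $X(\pi)\ge1/5$. ∎

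### D.4 Counting calls

Take $\theta=c_2\epsilon$, where $c_2\ge1$ is a large constant depending on $\gamma$. Then $\theta\ge1/C$, and $\theta$ is small when $\epsilon_0$ is. Since $|X|$ is bounded by an absolute constant, Lemma 5 and Markov's inequality give $\mathbb EX\ge1/10$. So for some $j\ge k-2$,
$$\mathbb E[x_jf_o(a,x_0)]\ge1/30.\tag{5}$$
Here $x$ is the type of a random input state of class $o$, and $a$ is drawn from the planner's output.

We now apply Lemma 1. Put $\psi(x,\tilde x)=1$ if $x_*\ne\tilde x_*$. Otherwise put $\psi=(16\theta)^{h/3}$, where $h$ is the first index at which the types differ, and $\psi=0$ if they agree.

Couple the successors with the same $l'$, $\sigma$ and $x'_*$. Couple the other coordinates maximally, one at a time in increasing order. Because the stopping rule follows the same order, the coordinates below $h-3$ agree.

At each later index, the two conditional laws are within total variation $2\theta$, and each value has probability at least $1/4$. We may draw all of $x'$ first, and then each $\tilde x'_j$ from the coupling given $x'_{\le j}$ and $\tilde x'_{<j}$. Given $x'$, each coordinate then disagrees with probability at most $8\theta$. For $\theta\le1/128$,
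$$\mathbb E[\psi(x',\tilde x')\mid l',x']\le8\theta\sum_{h'\ge h-3}(16\theta)^{h'/3}\le(16\theta)^{h/3}.$$
When $x_*\ne\tilde x_*$, the required inequality is trivial because $\psi\le1$. So the hypothesis of Lemma 1 holds.

Let $\tilde x$ be $x$ with the coordinate $x_j$ from (5) resampled independently. The run on $\tilde x$ is independent of $x_j$, so its action would make the left side of (5) zero. Lemma 1 gives
$$1/30\le O\big((q+1)(16\theta)^{(k-2)/3}\big)+o(1).$$
Letting the number of copies grow, we obtain
$$\log q=\Omega\big(k\log(1/\theta)\big)=\Omega\big(\epsilon^{-2}\log(1/\epsilon)\log C\big).\qquad∎$$
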